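# Strong convergence of a viscosity forward-backward splitting algorithm with linesearch beyond contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suantai, Jailoka and Hanjing [J. Inequal. Appl. 2021:42] proved strong convergence of an inertial viscosity forward-backward algorithm for convex minimization in a Hilbert space. They assumed that the viscosity map $f$ is a contraction and that the stepsizes stay away from zero. We remove the stepsize condition and require uniform continuity of the gradient only on bounded sets. We also replace the contraction by any condensing map that is Lipschitz on bounded sets and satisfies $\|f(x)\|\le\eta\|x\|+b$ with $\eta<1$. The operator $I-f$ need not be monotone. Under the original conditions on the other parameters, the iterates are relatively compact and asymptotically follow a projected dynamical system on the set of minimizers. They converge strongly to a given minimizer, for all starting points and all vanishing errors in the evaluation of $f$, if and only if that minimizer is globally asymptotically stable for this system. When $f=I-\nabla\omega$ with $\omega$ possibly nonconvex, the iterates converge strongly to a stationary point of $\omega$ on the set of minimizers, provided that there are only countably many such points. In finite dimensions this proviso holds after almost every linear perturbation of $\omega$. It can be dropped for semialgebraic data, viscosity coefficients $O(1/k)$ and polynomially small relative perturbations.

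**MSC:** 65K05; 90C25; 47H08; 90C26

**Keywords:** Convex minimization problems; Forward-backward splitting; Linesearch; Viscosity approximation; Condensing maps; Strong convergence

## 1 Introduction

Let $\mathcal X$ be a real Hilbert space. Many models of image and signal recovery have the form

$$\underset{x\in\mathcal X}{\operatorname{minimize}}\ \mathbf h(x):=h_1(x)+h_2(x),\tag{1}$$

with $h_1,h_2$ convex and $h_1$ differentiable. For every $\alpha>0$, the solution set $\Gamma$ is the fixed point set of

$$FB_\alpha:=\operatorname{prox}_{\alpha h_2}(I-\alpha\nabla h_1).$$

Bello Cruz and Nghia [1] and Kankam et al. [10] chose $\alpha$ by backtracking, so that no Lipschitz constant is needed, and obtained weak convergence. Suantai, Jailoka and Hanjing [20] combined the following variant with inertia and with the viscosity method of [14, 23].

**Linesearch C** Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/8)$. Given $w\in\mathcal X$, return the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $z=FB_\alpha(w)$ and $y=FB_\alpha(z)$ satisfy

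$$\frac\alpha2\big(\|\nabla h_1(y)-\nabla h_1(z)\|+\|\nabla h_1(z)-\nabla h_1(w)\|\big)\le\delta\big(\|y-z\|+\|z-w\|\big).\tag{2}$$

**Method 1** ([20, Method 5]) Take $x_0=x_1\in\mathcal X$, $\gamma_k\in(0,1)$, $\tau_k>0$, a bounded sequence $\mu_k\ge0$ and $f:\mathcal X\to\mathcal X$. For $k\ge1$, with $\tau_k/0:=\infty$, compute

$$\beta_k=\min\Big\{\mu_k,\frac{\tau_k}{\|x_k-x_{k-1}\|}\Big\},\qquad w_k=x_k+\beta_k(x_k-x_{k-1}),\tag{3}$$

$$\alpha_k=\text{Linesearch C}(w_k),\qquad z_k=FB_{\alpha_k}(w_k),\qquad y_k=FB_{\alpha_k}(z_k),\tag{4}$$

and set $x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k$.

Their main result [20, Theorem 3.2] assumes that $\nabla h_1$ is uniformly continuous on $\mathcal X$, that $f$ is a contraction, and that

- (Ci) $\inf_k\alpha_k>0$;
- (Cii) $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$;
- (Ciii) $\tau_k/\gamma_k\to0$.

It concludes that $x_k$ converges strongly to the unique point of

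$$S:=\{p\in\Gamma:\ p=P_\Gamma f(p)\}.$$

The map $f$ decides which minimizer is selected. If $f=I-\nabla\omega$, then $S$ is the set of stationary points of $\omega$ on $\Gamma$. In this case the contraction hypothesis forces $\omega$ to be strongly convex, which excludes the nonconvex criteria common in imaging.

Several relaxations are known for related iterations. Suzuki [21] allowed Meir–Keeler contractions. Yamada [24] treated strongly monotone operators, and Ogura and Yamada [15] treated paramonotone ones in finite dimensions. In all these results $I-f$ is monotone. For nonmonotone operators in finite dimensions, Iiduka [9] imposes an additional condition on the generated sequence, while Samadi et al. [18] approximate $P_\Gamma$ by an inner loop. Shehu [19] and Li et al. [12] recently obtained strong convergence with objective rate $o(k^{-2})$, for a fixed anchor and a Lipschitz gradient. These results leave the following question.

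**Question:** For a given Problem (1), which maps $f$ make Method 1 converge strongly?

Our standing hypotheses are (Cii), (Ciii) and the following.

- (AI) $h_1:\mathcal X\to\mathbb R$ is convex and differentiable, and $\nabla h_1$ is uniformly continuous on bounded sets.
- (AII) $h_2:\mathcal X\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex, and $\Gamma\ne\emptyset$.
- (AIII) $f$ is condensing (Definition 2.1) and Lipschitz on bounded sets, and $\|f(x)\|\le\eta\|x\|+b$ for all $x$, where $\eta\in[0,1)$ and $b\ge0$.

Hypothesis (AIII) puts no bound on the Lipschitz constants of $f$. In finite dimensions the condensing property is automatic.

Within this class, Theorem 3.4 answers the question for convergence that persists under vanishing errors in $f$. Such convergence to $p^*$ holds exactly when $p^*$ is globally asymptotically stable for

$$\dot\xi(t)\in f(\xi(t))-\xi(t)-N_\Gamma(\xi(t)),\tag{5}$$

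where $N_\Gamma$ is the normal cone. Corollary 3.5 recovers the convergence theorem of [20] without (Ci). Theorem 3.6 treats nonconvex $\omega$, for which $S$ may have many points.

Comparing an iteration with a differential equation is classical in stochastic approximation. We borrow the viewpoint of asymptotic pseudotrajectories from Benaïm and Hirsch [2, 3]; see also [11] for iterations containing an explicit projection and [13] for iterations containing a nonlinear averaging map. Here the algorithm never projects onto $\Gamma$, no error bound is assumed, and bounded sets need not be relatively compact. The main new tool is Lemma 3.2, which bounds the measure of noncompactness of the iterates by that of the points $f(x_k)$.

Section 2 collects definitions and studies (5). Section 3 contains the convergence results and shows that the condensing hypothesis cannot be dropped. Section 4 applies the results to recovery problems, and Section 5 concludes.

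## 2 Basic definitions and lemmas

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Cluster points are always taken in norm. For a nonempty closed convex set $E$ and $q\in E$, put

$$N_E(q)=\{v:\langle v,x-q\rangle\le0\ \ \forall x\in E\}.$$

Then $q=P_Ex$ if and only if $x-q\in N_E(q)$. The letter $M$ denotes a constant that may change from line to line. We use the convexity of $\|\cdot\|^2$ and the inequality

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{6}$$

**Definition 2.1** ([17]) The *Hausdorff measure of noncompactness* $\chi(B)$ of a bounded set $B$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ in $\mathcal X$ cover $B$. A continuous map $f$ that is bounded on bounded sets is *condensing* if $\chi(f(B))<\chi(B)$ for every bounded $B$ with $\chi(B)>0$.

We have $\chi(B)=0$ exactly when $B$ is relatively compact. Two bounded sequences whose difference tends to zero have the same measure $\chi$.

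A contraction satisfies (AIII). So does the sum of a contraction and any Lipschitz map with relatively compact range.

**Lemma 2.2** *Let $a_{k+1}\le(1-\gamma_k)a_k+\gamma_kb_k$, where $\gamma_k\in(0,1)$ and $\sum\gamma_k=\infty$. If $\limsup b_k\le\ell\in\mathbb R$, then $\limsup a_k\le\ell$.*

*Proof* For $\ell'>\ell$ and large $k$ we have $(a_{k+1}-\ell')_+\le(1-\gamma_k)(a_k-\ell')_+$. Hence $(a_k-\ell')_+\to0$. □

For a single anchor $c$, the usual viscosity argument rests on the inequality $\langle c-P_\Gamma c,x-P_\Gamma c\rangle\le0$ for $x\in\Gamma$. The next lemma is a substitute for several anchors at once. Its proof adapts Hutchinson's construction of invariant sets [8].

**Lemma 2.3** *Let $C\subset\mathcal X$ be finite and nonempty, and let $\epsilon>0$. There is a nonempty compact convex set $K\subset\Gamma$ such that*

$$\langle c-P_Kx,\ x-P_Kx\rangle\le\epsilon\qquad\forall x\in\Gamma,\ c\in C.$$

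*Proof* Choose a closed ball $B\supset C$ of radius $R$ centred at a point of $\Gamma$. Choose $\lambda\in(0,1)$ with $4\lambda R^2\le\epsilon$. For $c\in C$, the map

$$T_c(q)=P_\Gamma\big((1-\lambda)q+\lambda c\big)$$

sends $\Gamma\cap B$ into itself and is $(1-\lambda)$-Lipschitz.

The nonempty compact subsets of $\Gamma\cap B$ form a complete space in the Hausdorff metric. Taking closed convex hulls preserves compactness and does not increase Hausdorff distances. Thus $K\mapsto\overline{\operatorname{conv}}\bigcup_{c\in C}T_c(K)$ is a contraction of this space. Let $K$ be its fixed point, which is convex.

Take $x\in\Gamma$ and $c\in C$, and put $q=P_Kx$ and $q'=T_c(q)\in K$. The characterizations of $P_\Gamma$ and $P_K$ give, in turn,

$$\lambda\langle c-q,x-q'\rangle\le\langle q'-q,x-q'\rangle=\langle q'-q,x-q\rangle-\|q'-q\|^2\le0.$$

Since $\|q'-q\|\le\lambda\|c-q\|$, it follows that

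$$\langle c-q,x-q\rangle\le\langle c-q,q'-q\rangle\le\lambda\|c-q\|^2\le\epsilon.\qquad\square$$

We now turn to (5). We use the following result [6, Chap. III]. If $A$ is maximal monotone, $G:\mathcal X\to\mathcal X$ is Lipschitz and $q\in\operatorname{dom}A$, then there is a unique locally Lipschitz $\xi:[0,\infty)\to\operatorname{dom}A$ with $\xi(0)=q$ and $\dot\xi\in G(\xi)-A\xi$ almost everywhere.

Fix $\bar p\in\Gamma$. By (AIII) there is $R_0>0$ with

$$\|f(x)-\bar p\|\le\eta\|x-\bar p\|+(1-\eta)R_0\qquad\forall x\in\mathcal X.\tag{7}$$

**Lemma 2.4** *For each $q\in\Gamma$, (5) has a unique locally Lipschitz solution $\xi(t)=\Phi_tq\in\Gamma$, $t\ge0$, with $\xi(0)=q$. It satisfies*

$$\|\Phi_tq-\bar p\|\le R_0+e^{-(1-\eta)t/2}\|q-\bar p\|.\tag{8}$$

*The normal term $\nu:=f(\xi)-\xi-\dot\xi\in N_\Gamma(\xi)$ is orthogonal to $\dot\xi$ almost everywhere. For initial points $q,q'$ in a bounded subset of $\Gamma$, there are constants $M,L$ such that*

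$$\|\dot\xi\|\le M,\qquad\|\nu\|\le M,\qquad\|\Phi_tq-\Phi_tq'\|\le e^{Lt}\|q-q'\|.\tag{9}$$

*The equilibria of (5) are the points of $S$.*

*Proof* First replace $f$ by $f\circ P_B$, where $B$ is the closed ball with centre $\bar p$ and radius $R_0+\|q-\bar p\|$. This map is Lipschitz and satisfies (7), so the quoted result provides a solution. With $s=\|\xi-\bar p\|$, the inequality $\langle\nu,\xi-\bar p\rangle\ge0$ gives

$$\frac{d}{dt}s^2\le-2(1-\eta)s^2+2(1-\eta)R_0s\le-(1-\eta)(s^2-R_0^2).$$

This proves (8). In particular the solution stays in $B$ and solves (5). Monotonicity of $N_\Gamma$ and Gronwall's inequality give uniqueness and the last bound in (9).

For almost every $t>0$, the function $t'\mapsto\langle\nu(t),\xi(t')\rangle$ is differentiable and maximal at $t'=t$. Hence $\langle\nu,\dot\xi\rangle=0$, and so $\|\nu\|^2+\|\dot\xi\|^2=\|f(\xi)-\xi\|^2$. Together with (8), this gives the other two bounds. Finally, $p$ is an equilibrium exactly when $f(p)-p\in N_\Gamma(p)$, that is, when $p\in S$. □

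**Definition 2.5** A point $p^*\in\Gamma$ is *stable* if for every $\epsilon>0$ there is $\epsilon'>0$ such that $q\in\Gamma$ and $\|q-p^*\|<\epsilon'$ imply $\|\Phi_tq-p^*\|<\epsilon$ for all $t\ge0$. It is *globally asymptotically stable* if, in addition, $\Phi_tq\to p^*$ for every $q\in\Gamma$.

A *pseudo-orbit* is a path

$$\xi(t)=\Phi_{t-n}p_n\qquad(n\le t<n+1,\ n=0,1,\dots),$$

where $p_n\in\Gamma$ and the jumps $J_n:=\|p_{n+1}-\Phi_1p_n\|$ tend to zero. In particular, every solution of (5) is a pseudo-orbit.

**Lemma 2.6** *The range $E$ of a pseudo-orbit is relatively compact.*

*Proof* By (8), $\|p_{n+1}-\bar p\|\le e^{-(1-\eta)/2}\|p_n-\bar p\|+R_0+J_n$. Hence $\{p_n\}$ and $E$ are bounded.

Suppose that $\chi(E)>0$, and choose $r,\rho$ with $\chi(f(E))<r<\rho<\chi(E)$. Cover $f(E)$ by balls of radius $r$ with centres in a finite set $C$. Take $K$ from Lemma 2.3 with $2\epsilon=\rho^2-r^2$.

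Put $q=P_K\xi(t)$ and $a(t)=\|\xi(t)-q\|^2$, and choose $c\in C$ within distance $r$ of $f(\xi(t))$. The gradient of $\operatorname{dist}(\cdot,K)^2$ is $2(I-P_K)$, and $q\in\Gamma$. So, almost everywhere,

$$\begin{aligned}\dot a&\le2\langle f(\xi)-\xi,\xi-q\rangle\\&=2\langle f(\xi)-c,\xi-q\rangle+2\langle c-q,\xi-q\rangle-2a\\&\le2r\sqrt a+2\epsilon-2a\ \le\ \rho^2-a.\end{aligned}$$

Thus $a(n+1)-\rho^2\le e^{-1}(a(n)-\rho^2)+o(1)$, and consequently $\limsup_{t\to\infty}a(t)\le\rho^2$. Each set $\xi([0,T])$ is relatively compact and $K$ is compact. Therefore $\chi(E)\le\rho$, a contradiction. □

## 3 Method and convergence result

Throughout this section we assume (AI)–(AIII), (Cii) and (Ciii), except where stated otherwise in Example 3.7. Condition (Ci) is not assumed. We allow $f$ to be evaluated inexactly.

**Method 2** (Method 1 with errors) Choose the data of Method 1 and a sequence $e_k\to0$ in $\mathcal X$. For $k\ge1$:

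*Step 1.* Compute the inertial point $w_k$ by (3).

*Step 2.* Compute $\alpha_k,z_k,y_k$ by (4).

*Step 3.* With the anchor $u_k=f(x_k)+e_k$, set

$$x_{k+1}=\gamma_ku_k+(1-\gamma_k)y_k.\tag{10}$$

The parameters $\sigma,\theta,\delta,\gamma_k,\tau_k,\mu_k$ are fixed. A *run* is a sequence $\{x_k\}$ generated by Method 2 from some starting point with some errors $e_k\to0$. Method 1 is the case $e_k=0$.

Call a pair $(w,\alpha)$ *admissible* if either $\alpha=\sigma$, or $0<\alpha\le\theta\sigma$ and (2) fails at $(w,\alpha/\theta)$. Linesearch C produces admissible pairs. In the next lemma, part (ii) is a case of [20, Lemma 3.1], and part (iii) uses the last rejected stepsize as in [1].

**Lemma 3.1**

(i) *Linesearch C terminates at every $w\in\mathcal X$.*

(ii) *Put $D_k=(1-8\delta)(\|w_k-z_k\|^2+\|z_k-y_k\|^2)$. Then*

$$\|y_k-p\|^2\le\|w_k-p\|^2-D_k\qquad\forall p\in\Gamma.\tag{11}$$

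(iii) *If the pairs $(w_j,\alpha_j)$ are admissible, $w_j\rightharpoonup\bar w$ and $w_j-FB_{\alpha_j}(w_j)\to0$, then $\bar w\in\Gamma$.*

*Proof* Let $0<\alpha\le\sigma$, $z=FB_\alpha(w)$ and $y=FB_\alpha(z)$. The optimality condition for the proximity operator and its nonexpansiveness give

$$\frac{w-z}\alpha-\nabla h_1(w)\in\partial h_2(z),\tag{12}$$

$$\|y-z\|\le\|z-w\|+\sigma\|\nabla h_1(z)-\nabla h_1(w)\|.\tag{13}$$

Put $v=w-FB_\alpha(w)$ and $v'=w-FB_{\alpha/\theta}(w)$. Monotonicity of $\partial h_2$ gives $\langle v-\theta v',v'-v\rangle\ge0$. Hence $(\|v\|-\theta\|v'\|)(\|v\|-\|v'\|)\le0$, that is,

$$\theta\|v'\|\le\|v\|\le\|v'\|.\tag{14}$$

We first prove (iii). After passing to a subsequence, either $\alpha_j=\sigma$ for all $j$, or (2) fails at $(w_j,\alpha_j/\theta)$ for all $j$. Put $\hat\alpha_j=\sigma$ in the first case and $\hat\alpha_j=\alpha_j/\theta$ in the second. Let $\hat z_j=FB_{\hat\alpha_j}(w_j)$. By the hypothesis and (14), $w_j-\hat z_j\to0$.

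In fact $(w_j-\hat z_j)/\hat\alpha_j\to0$. This is clear in the first case. In the second, (13) and (AI) show that both gradient differences in (2) tend to zero, and the claim follows from the failure of (2). By (12),

$$\partial\mathbf h(\hat z_j)\ni\frac{w_j-\hat z_j}{\hat\alpha_j}+\nabla h_1(\hat z_j)-\nabla h_1(w_j)\to0.$$

Since $\{\hat z_j\}$ is bounded, $\mathbf h(\hat z_j)\to\min\mathbf h$. Weak lower semicontinuity gives $\bar w\in\Gamma$.

For (i), suppose that (2) fails at $(w,\sigma\theta^j)$ for all $j\ge0$. All these pairs are then admissible. By (AI), $\nabla h_1$ is bounded on bounded sets, so (14) and (13) show that the trial points $z,y$ remain bounded. The left side of (2) therefore tends to zero, and its failure gives $w-FB_{\sigma\theta^j}(w)\to0$. By (iii), $w\in\Gamma$. But then $y=z=w$ and (2) holds, a contradiction.

For (ii), convexity of $h_1$ gives

$$\langle\nabla h_1(w),z-p\rangle\ge h_1(z)-h_1(p)-\|\nabla h_1(z)-\nabla h_1(w)\|\,\|z-w\|.$$

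Combining this with (12) and $\mathbf h(z)\ge\mathbf h(p)$, we obtain

$$\|z-p\|^2\le\|w-p\|^2-\|z-w\|^2+2\alpha\|\nabla h_1(z)-\nabla h_1(w)\|\,\|z-w\|.$$

Add the same inequality for the step from $z$ to $y$. By (2), the two gradient terms sum to at most

$$4\delta(\|z-w\|+\|y-z\|)^2\le8\delta(\|z-w\|^2+\|y-z\|^2).\qquad\square$$

The next two lemmas concern arbitrary bounded anchors $u_k$.

**Lemma 3.2** *Let $\{u_k\}$ be bounded, and let $\{x_k\}$ be generated by (3), (4) and (10). Then $\{x_k\}$ is bounded, and*

$$\chi(\{x_k\})\le\chi(\{u_k\}),\qquad\limsup_{k\to\infty}\operatorname{dist}(x_k,\Gamma)\le\chi(\{u_k\}).$$

*Proof* By (3), $\|w_k-x_k\|\le\tau_k$. With (11) this gives

$$\|x_{k+1}-\bar p\|\le(1-\gamma_k)\|x_k-\bar p\|+\gamma_k\big(\|u_k-\bar p\|+\tau_k/\gamma_k\big).\tag{15}$$

So $\{x_k\}$, $\{w_k\}$ and $\{y_k\}$ are bounded.

Let $\chi(\{u_k\})<r<\rho$. Choose a finite set $C$ and points $c_k\in C$ with $\|u_k-c_k\|\le r$. Take $K$ from Lemma 2.3 with $2\epsilon=\rho^2-r^2$, and put $q_k=P_Kx_k$ and $a_k=\|x_k-q_k\|^2$. Write

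$$x_{k+1}-q_k=\big[(1-\gamma_k)(y_k-q_k)+\gamma_k(u_k-c_k)\big]+\gamma_k(c_k-q_k).$$

Since $q_k\in\Gamma$, (11) gives $\|y_k-q_k\|^2\le a_k+M\tau_k-D_k$. By (6),

$$a_{k+1}\le\|x_{k+1}-q_k\|^2\le(1-\gamma_k)a_k+\gamma_kb_k,$$

where

$$b_k=r^2+2\langle c_k-q_k,x_{k+1}-q_k\rangle+M\frac{\tau_k}{\gamma_k}-(1-\gamma_k)\frac{D_k}{\gamma_k}.$$

We claim that $\limsup b_k\le\rho^2$. Otherwise $b_k\ge\ell>\rho^2$ along a subsequence. The first three terms of $b_k$ are bounded, so $D_k=O(\gamma_k)\to0$ along it. Hence $w_k-z_k\to0$, $z_k-y_k\to0$ and $x_{k+1}-x_k\to0$ along it.

Pass to a further subsequence on which $x_k\rightharpoonup\bar x$, $c_k=c$ and $q_k\to q\in K$. Lemma 3.1(iii) gives $\bar x\in\Gamma$. Taking limits in $\langle x_k-q_k,v-q_k\rangle\le0$ for $v\in K$ gives $q=P_K\bar x$. Therefore

$$\ell\le r^2+2\langle c-q,\bar x-q\rangle\le r^2+2\epsilon=\rho^2,$$

a contradiction.

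Lemma 2.2 now yields $\limsup\operatorname{dist}(x_k,K)\le\rho$. Since $K$ is a compact subset of $\Gamma$ and $\rho>\chi(\{u_k\})$ is arbitrary, both assertions follow. □

**Lemma 3.3** *In the setting of Lemma 3.2, put*

$$\varepsilon_k=\operatorname{dist}(x_{k+1},\Gamma)+\gamma_k+\tau_k/\gamma_k.$$

*For every bounded $B\subset\Gamma$ there is $M$ such that, for all $q\in B$ and $k\ge1$,*

$$\|x_{k+1}-\Phi_{\gamma_k}q\|^2\le(1-\gamma_k)\|x_k-q\|^2+\gamma_k\|u_k-f(q)\|^2+M\gamma_k\varepsilon_k.\tag{16}$$

*Proof* Put $q^+=\Phi_{\gamma_k}q$. Integrate (5), using (9) and the Lipschitz continuity of $f$ on bounded sets. Uniformly in $q\in B$, this gives

$$x_{k+1}-q^+=\big[(1-\gamma_k)(y_k-q)+\gamma_k(u_k-f(q))\big]+\Big[\int_0^{\gamma_k}\nu(s)\,ds+O(\gamma_k^2)\Big].$$

By (11), the squared norm of the first bracket is at most

$$(1-\gamma_k)\|x_k-q\|^2+\gamma_k\|u_k-f(q)\|^2+M\tau_k.$$

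Since $\nu(s)\in N_\Gamma(\Phi_sq)$, for almost every $s\in[0,\gamma_k]$ we have

$$\langle\nu(s),x_{k+1}-q^+\rangle\le\langle\nu(s),x_{k+1}-P_\Gamma x_{k+1}\rangle+\langle\nu(s),\Phi_sq-q^+\rangle\le M\varepsilon_k.$$

Now (6) gives (16). □

Put $t_1=0$ and $t_{k+1}=t_k+\gamma_k$. We can now state the main theorem.

**Theorem 3.4** *Assume (AI)–(AIII), (Cii) and (Ciii).*

(i) *Every run $\{x_k\}$ is relatively compact and satisfies $\operatorname{dist}(x_k,\Gamma)\to0$. Moreover, $\|x_k-\xi(t_k)\|\to0$ for some pseudo-orbit $\xi$.*

(ii) *Conversely, for every pseudo-orbit $\xi$ and every starting point, there are errors $e_k\to0$ whose run satisfies $\|x_k-\xi(t_k)\|\to0$.*

(iii) *Let $p^*\in\Gamma$. Every run converges strongly to $p^*$ if and only if $p^*$ is globally asymptotically stable for (5). In that case $S=\{p^*\}$.*

*Proof* For $n\ge0$, let $m_n$ be the first index $k$ with $t_k\ge n$. The sequence $\{m_n\}$ is strictly increasing, and $0\le t_{m_n}-n<\gamma_{m_n-1}<1$ for $n\ge1$.

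(i) By (7) and (15),

$$\|x_{k+1}-\bar p\|\le\big(1-(1-\eta)\gamma_k\big)\|x_k-\bar p\|+M\gamma_k.$$

Thus $\{x_k\}$ and $\{u_k\}$ are bounded. Lemma 3.2 gives

$$\chi(\{x_k\})\le\chi(\{u_k\})=\chi(\{f(x_k)\}).$$

Since $f$ is condensing, $\chi(\{x_k\})=0$. Continuity of $f$ then gives $\chi(\{u_k\})=0$, and Lemma 3.2 yields $\operatorname{dist}(x_k,\Gamma)\to0$. In particular,

$$\bar\varepsilon_n:=\sup_{k\ge m_n-1}\big(\varepsilon_k+\|e_k\|\big)\to0.$$

Put $p_n=P_\Gamma x_{m_n}$, and define $\xi$ from these points as in Definition 2.5. Fix $n\ge1$ and set

$$q_k=\Phi_{t_k-n}p_n\qquad(m_n\le k\le m_{n+1}).\tag{17}$$

By (8), these points lie in a bounded set independent of $n$. By (9), $\|x_{m_n}-q_{m_n}\|\le M\bar\varepsilon_n$. We also have $\|u_k-f(q_k)\|\le M\|x_k-q_k\|+\|e_k\|$, so (16) gives

$$\|x_{k+1}-q_{k+1}\|^2\le(1+M\gamma_k)\|x_k-q_k\|^2+M\gamma_k\bar\varepsilon_n\qquad(m_n\le k<m_{n+1}).$$

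The $\gamma_k$ in this range sum to less than $2$. Hence $\|x_k-q_k\|\le M\bar\varepsilon_n^{1/2}$ for $m_n\le k\le m_{n+1}$.

For $k<m_{n+1}$ we have $q_k=\xi(t_k)$, so $\|x_k-\xi(t_k)\|\to0$. For $k=m_{n+1}$, nonexpansiveness of $P_\Gamma$ and (9) give

$$J_n\le\|P_\Gamma x_k-q_k\|+\|q_k-\Phi_1p_n\|\le M\bar\varepsilon_n^{1/2}.\tag{18}$$

Thus $\xi$ is a pseudo-orbit.

(ii) Generate $\{x_k\}$ by (3), (4) and (10) with the anchors $u_k=f(\xi(t_k))$. These anchors are relatively compact by Lemma 2.6, so Lemma 3.2 gives $\varepsilon_k\to0$.

Define $q_k$ by (17), and put $r_n=\|x_{m_n}-\xi(t_{m_n})\|^2$. For $q=q_k$ and $m_n\le k<m_{n+1}$, the middle term of (16) vanishes. Hence

$$\|x_k-q_k\|^2\le e^{-(t_k-t_{m_n})}r_n+o(1)\qquad(m_n\le k\le m_{n+1}),\tag{19}$$

uniformly in $k$ as $n\to\infty$. At $k=m_{n+1}$, (9) gives $\|q_k-\xi(t_k)\|\le e^LJ_n\to0$. Since $t_{m_{n+1}}-t_{m_n}\to1$, we obtain $r_{n+1}\le e^{-1/2}r_n+o(1)$, and so $r_n\to0$.

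By (19), $x_k-\xi(t_k)\to0$. Therefore $e_k:=f(\xi(t_k))-f(x_k)\to0$, and $\{x_k\}$ is the run with these errors.

(iii) Suppose that $p^*$ is globally asymptotically stable. Then $p^*$ is the only equilibrium, so $S=\{p^*\}$. Given a run, take $\xi$ from (i), and let $A$ be the set of cluster points of $\{p_n\}$. This set is nonempty and compact. Since $J_n\to0$ and $\Phi_1$ is continuous, $\Phi_1(A)=A$.

Let $\epsilon>0$, and take $\epsilon'$ from the definition of stability. Each point of $A$ is carried at some time into the open $\epsilon'$-ball about $p^*$. By (9), so is a neighbourhood of that point in $\Gamma$. By compactness and stability, $A=\Phi_n(A)$ lies in the $\epsilon$-ball about $p^*$ for large $n$. Hence $A=\{p^*\}$ and $p_n\to p^*$. Stability gives $\xi(t)\to p^*$, and so $x_k\to p^*$.

Conversely, suppose that every run converges to $p^*$. By (ii), $\xi(t_k)\to p^*$ for every pseudo-orbit $\xi$. Such a path has bounded speed and vanishing jumps, and $\gamma_k\to0$, so $\xi(t)\to p^*$. In particular $\Phi_tq\to p^*$ for all $q\in\Gamma$.

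If $p^*$ were not stable, there would be $\epsilon>0$, points $v_j\to p^*$ in $\Gamma$ and times $T_j$ with $\|\Phi_{T_j}v_j-p^*\|\ge\epsilon$. Choose integers $n_j>T_j$ with $\|\Phi_{n_j}v_j-p^*\|\le1/j$. For $j=1,2,\dots$, follow the solution starting at $v_j$ for time $n_j$ and then jump to $v_{j+1}$. This is a pseudo-orbit that does not converge to $p^*$, a contradiction. □

**Corollary 3.5** *Under the hypotheses of Theorem 3.4, suppose that some $p^*\in\Gamma$ satisfies*

$$\langle x-f(x),x-p^*\rangle>0\qquad\forall x\in\Gamma\setminus\{p^*\}.\tag{20}$$

*Then every run converges strongly to $p^*=P_\Gamma f(p^*)$. Such a point exists whenever the restriction of $f$ to $\Gamma$ is a contraction. In particular, [20, Theorem 3.2(ii)] holds without (Ci).*

*Proof* Along a solution of (5),

$$\frac{d}{dt}\|\xi-p^*\|^2\le-2\langle\xi-f(\xi),\xi-p^*\rangle\le0,$$

so $p^*$ is stable. Suppose that $\|\xi(t)-p^*\|$ has a positive limit. The closure of the orbit is compact by Lemma 2.6 and does not contain $p^*$. By (20), the derivative is then bounded above by a negative constant, which is impossible. So Theorem 3.4(iii) applies.

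If $f|_\Gamma$ is a contraction with constant $\kappa<1$, let $p^*$ be the fixed point of $P_\Gamma f$ on $\Gamma$. The left side of (20) is then at least $(1-\kappa)\|x-p^*\|^2$. □

We next allow $S$ to have many points. The proof of (i) below follows the Lyapunov argument of [2, Sect. 6]. The proof of (iii) uses Łojasiewicz's length argument with perturbations; compare [22].

**Theorem 3.6** *Assume (AI)–(AIII), (Cii) and (Ciii). Let $f=I-\nabla\omega$, where $\omega:\mathcal X\to\mathbb R$ is continuously differentiable and not necessarily convex.*

(i) *Every run has a cluster point in $S$. If $\omega(S)$ has empty interior, then $\omega(x_k)$ converges and all cluster points lie in $S$. If $S$ is countable, every run converges strongly to a point of $S$.*

(ii) *Let $\mathcal X=\mathbb R^N$. For almost every $v\in\mathbb R^N$, every run with $f+v$ in place of $f$ converges to a stationary point of $\omega-\langle v,\cdot\rangle$ on $\Gamma$.*

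(iii) *Let $\mathcal X=\mathbb R^N$, and let $h_1,h_2,\omega$ be semialgebraic. If $\gamma_k=O(1/k)$ and $\tau_k/\gamma_k+\|e_k\|=O(k^{-a})$ for some $a>0$, then the run converges to a point of $S$.*

*Proof* (i) By Lemma 2.4, solutions of (5) satisfy

$$\frac d{dt}\omega(\xi)=\langle-\dot\xi-\nu,\dot\xi\rangle=-\|\dot\xi\|^2.\tag{21}$$

Thus $\omega(\Phi_1q)<\omega(q)$ for $q\in\Gamma\setminus S$. Given a run, take $\xi$, $p_n$ and $A=\Phi_1(A)$ as in the proof of Theorem 3.4. Every point of $A$ is a cluster point of the run, and a minimizer of $\omega$ on $A$ must belong to $S$.

Let $\omega(S)$ have empty interior. If $\omega(p_n)$ does not converge, choose $c\notin\omega(S)$ strictly between its lower and upper limits. Then $\omega(p_n)\le c<\omega(p_{n+1})$ for infinitely many $n$. A cluster point $q$ of these $p_n$ satisfies $\omega(q)\le c\le\omega(\Phi_1q)$. Hence $q\in S$ and $\omega(q)=c$, a contradiction.

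So $\omega$ is constant on $A=\Phi_1(A)$, which forces $A\subset S$. Every cluster point of $\xi(t)$ as $t\to\infty$ has the form $\Phi_sq=q$ with $q\in A$ and $s\in[0,1]$. Therefore $A$ is the cluster set of both $\xi$ and $\{x_k\}$, and $\omega(x_k)$ converges.

It also follows that $p_{n+1}-p_n\to0$. If $A$ contains two points $q\ne q'$, then every number in $(0,\|q-q'\|)$ is a cluster value of $\|p_n-q\|$. By relative compactness, $A$ is then uncountable. So $A$ is a singleton when $S$ is countable.

(ii) Consider Robinson's normal map [16], $G(z)=z-f(P_\Gamma z)$, which is Lipschitz on every ball $B$. The area formula [7, Sect. 3.3] gives

$$\int_{\mathbb R^N}\#\big(B\cap G^{-1}(v)\big)\,dv=\int_B|\det DG(z)|\,dz<\infty.$$

Hence $G^{-1}(v)$ is countable for almost every $v$. If $p=P_\Gamma(f(p)+v)$, then $z=f(p)+v$ satisfies $G(z)=v$ and $p=P_\Gamma z$. So for almost every $v$ there are only countably many such $p$. The map $f+v$ satisfies (AIII), and (i) applies to it.

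(iii) We first show that the jumps $J_n$ decay geometrically. Let $B$ be a closed ball containing all $w_k$. For $s>0$, put

$$g(s)=\inf\Big(\{1\}\cup\big\{\|w-FB_\alpha(w)\|:\ (w,\alpha)\text{ admissible},\ w\in B,\ \operatorname{dist}(w,\Gamma)\ge s\big\}\Big).$$

This function is nondecreasing. It is positive by Lemma 3.1(iii), because $B$ is compact. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [4, Sect. 2.6]. Applied to $1/g(1/s)$, this gives $g(s)\ge s^r$ for some $r>0$ and all small $s$.

The sequence $d_k=\operatorname{dist}(w_k,\Gamma)$ is bounded, so $D_k\ge c\,d_k^{2r}$ for some $c>0$. Also $\|w_{k+1}-y_k\|\le\tau_{k+1}+M\gamma_k=O(1/k)$. By (11), there is $M_1$ with

$$d_{k+1}^2\le d_k^2-c\,d_k^{2r}+M_1/k.\tag{22}$$

For $m\ge1$, define $s_m>0$ by $c\,s_m^{2r}=(M_1+\sup_kd_k^2)/m$. Summing (22) over $m\le k<2m$ shows that $d_j\le s_m$ for some $j$ in this range. For $k\ge j$, (22) gives $d_{k+1}\le d_k$ if $d_k>s_m$, and $d_{k+1}^2\le s_m^2+M_1/m$ otherwise. Hence $d_k^2\le s_m^2+M_1/m$ for all $k\ge2m$.

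It follows that $\varepsilon_k+\|e_k\|=O(k^{-a'})$ for some $a'>0$. Since $n\le t_{m_n}\le M(1+\log m_n)$, (18) gives

$$J_n=O(\zeta^n)\quad\text{for some }\zeta\in(0,1).\tag{23}$$

The set $\Gamma$ is closed and semialgebraic. Apply the nonsmooth Łojasiewicz inequality [5, Theorem 3.1] to the sum of $\omega$ and the indicator function of $\Gamma$. It states that for each $p\in S$ there are $c_1>0$ and $\vartheta\in(0,1)$ such that

$$\operatorname{dist}\big(0,\nabla\omega(x)+N_\Gamma(x)\big)\ge c_1|\omega(x)-\omega(p)|^{1-\vartheta}\tag{24}$$

for all $x\in\Gamma$ near $p$. In particular $\omega$ is locally constant on $S$, so $\omega(S)$ is countable.

By the proof of (i), $A\subset S$ and $\omega$ is constant on $A$. We may assume that this constant is $0$. By compactness, (24) holds with $\omega(p)=0$ and common constants on a neighbourhood of $A$ in $\Gamma$. This neighbourhood contains $\xi(t)$ for all large $t$.

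Put $\psi(s)=\operatorname{sign}(s)|s|^\vartheta/(c_1\vartheta)$, and consider $[n,n+1)$ for large $n$. We have $-\dot\xi\in\nabla\omega(\xi)+N_\Gamma(\xi)$. So (21) and (24) give $-\frac d{dt}\psi(\omega(\xi))\ge\|\dot\xi\|$ at almost every time with $\omega(\xi)\neq0$. By (21), the times with $\omega(\xi)=0$ form a possibly empty interval on which $\xi$ is constant. Integration yields

$$\|\Phi_1p_n-p_n\|\le\psi(\omega(p_n))-\psi(\omega(\Phi_1p_n)).$$

Since $\psi$ is $\vartheta$-Hölder and $\omega$ is Lipschitz on bounded sets,

$$\|p_{n+1}-p_n\|\le\psi(\omega(p_n))-\psi(\omega(p_{n+1}))+J_n+MJ_n^\vartheta.$$

By (23), $\sum_n\|p_{n+1}-p_n\|<\infty$. Hence $A$ is a singleton and the run converges. □

In infinite dimensions the condensing hypothesis cannot be dropped, even when $\Gamma$ is a single point.

**Example 3.7** Let $\mathcal X=\ell^2$, let $P$ be the projection onto the closed unit ball, and take $\mu_k=0$. Let $s_k\in(0,1]$ satisfy $\sum\gamma_ks_k=\infty$. Choose increasing integers $k_j$ with $\prod_{i<k_j}(1+\gamma_is_i)\ge4^j$, and put

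$$h_1(x)=\frac{\delta}{2\sigma}\sum_{j\ge1}\frac{x(j)^2}{k_j},\qquad h_2=0.$$

Then $\Gamma=\{0\}$, so $0$ is trivially globally asymptotically stable for (5). Linesearch C always returns $\sigma$.

Start from $x_1(j)=2^{-j}$ and use the anchors $u_k=(1+s_k)Px_k$. Put $\kappa_j=(1-\delta/k_j)^2$, so that $\kappa_j^{k_j}\ge1-2\delta>1/2$. All coordinates stay positive, and $x_{k+1}(j)\ge(1-\gamma_k)\kappa_jx_k(j)$. If $\|x_k\|\le1$, we even have

$$x_{k+1}(j)\ge(1+\gamma_ks_k)\kappa_jx_k(j).$$

If $\|x_k\|\le1$ for all large $k$, then $x_{k_j}(j)\ge c\,2^j$ for some $c>0$ and all large $j$, which is absurd. Hence $\limsup\|x_k\|\ge1$.

For constant $s_k=s$, this is Method 1 with $f=(1+s)P$, whose Lipschitz constant is as close to $1$ as we wish. For $s_k\to0$, it is Method 2 with the nonexpansive map $f=P$ and $e_k=s_kPx_k$. Thus Theorem 3.4 fails if the strict inequality in Definition 2.1 is replaced by $\le$.

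*Remark 3.8* The proof of Theorem 3.4 uses the forward-backward step only through Lemma 3.1. It therefore applies to any step $w_k\mapsto y_k$ with the following two properties:

- there is $c>0$ such that $\|y_k-p\|^2\le\|w_k-p\|^2-c\|w_k-y_k\|^2$ for all $p\in\Gamma$;
- along subsequences on which $w_k-y_k\to0$, every weak limit of $w_k$ lies in $\Gamma$.

## 4 Application to image and signal recovery

Let $y$ be a noisy observation of $Tx$, where $T$ is a matrix and $x\in\mathbb R^N$. Take

$$h_1(x)=\frac1q\|Tx-y\|_q^q,\qquad h_2(x)=\lambda\|x\|_1,$$

with $\lambda>0$ and rational $q\in(1,2]$. The case $q=2$ is the LASSO. For $q<2$ the gradient is generally not Lipschitz, so [20, Proposition 3.3] does not supply (Ci). Hypotheses (AI) and (AII) hold in all cases.

To select among the minimizers, take a matrix $W$, such as a discrete gradient, and the criterion

$$\omega(x)=\frac\kappa2\|x\|^2+\sum_i\frac{(Wx)_i^2}{\epsilon+(Wx)_i^2},\qquad0<\kappa\le1,\quad\epsilon>0.$$

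The map $f=I-\nabla\omega$ is the sum of $(1-\kappa)I$ and a bounded Lipschitz map, so (AIII) holds. All the data are semialgebraic. The choices $\gamma_k=1/(50k)$ and $\tau_k=10^{50}/k^2$ used in [20] satisfy the conditions of Theorem 3.6(iii). With them, Method 1 converges from every starting point to a minimizer of $\mathbf h$ that is stationary for $\omega$ on $\Gamma$.

**Example 4.1** Let $N=2$, $q=2$, $T=(1\ \ 1)$, $y=1+\lambda$, $W=I$ and $\epsilon=1/4$. Then $\Gamma=\{(s,1-s):0\le s\le1\}$. The function $s\mapsto\omega(s,1-s)$ is symmetric about $1/2$, where its second derivative is $2\kappa-4<0$. So $S$ contains the midpoint and at least two minimizers of $\omega$ on $\Gamma$. Here $I-f$ is not monotone even on $\Gamma$, and the results of [15, 20, 21, 24] do not apply.

## 5 Conclusion

The convergence theorem of [20] holds without a lower bound on the stepsizes and with uniform continuity of the gradient only on bounded sets. For the condensing maps in (AIII), and under (Cii) and (Ciii), the runs of the algorithm have the same asymptotic behavior as the pseudo-orbits of (5). This gives a necessary and sufficient condition for strong convergence to a given minimizer under all vanishing errors. It also gives convergence for nonconvex selection criteria in the cases listed in Theorem 3.6.

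The necessity statement uses the errors $e_k$, and we do not claim it for exact runs alone. For nonconvex $\omega$, the limit is shown to be stationary on $\Gamma$ and need not minimize $\omega$ there.
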